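# Sharp Conditions for Subspace Identification Under Post-Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised mixture learning (UML) seeks latent components from unlabeled mixtures. In the post-nonlinear (PNL) model, each of the $M$ channels of a linear mixture passes through an unknown invertible function. Lyu and Fu showed that a null space criterion removes these functions when $M\le d(d+1)/2$, where $d$ counts the free latent components. This work finds the sharp condition. Suppose that the latent vectors fill a connected real-analytic manifold of dimension $d\ge2$ whose affine hull has dimension $r$. For almost every mixing system, the criterion with $D$ equations removes the nonlinearity whenever
$$M-D<\frac{d(d+1)}2+d(r-d).$$
For every $(d,r,M,D)$ violating this inequality, it can fail on a positive-measure set of mixing systems. In particular, two free components and one redundant channel suffice, even if all the other components are unknown nonlinear functions of the free ones. The distortions need only be continuous. A version for all connected smooth manifolds and a finite-sample consequence are also given.

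## 1 Introduction

The basic question in UML is *identifiability*: do the mixtures determine the latent components up to harmless ambiguities? For linear mixtures, statistical independence is a classical route to a positive answer [1]. For general nonlinear mixtures, independence is not enough [2]. The PNL model lies between these cases and describes distortions that occur separately at each sensor. It has been identified using independence [3, 4], multiple views [5], and simplex structure [6, 7].

Lyu and Fu [8] proposed to use only the null space of the mixing system. Their guarantee has three restrictions. It limits the number of channels from above. It requires twice differentiable functions, which excludes the ReLU networks used in practice. Its proof also varies the free components while holding the others fixed, which is generally impossible when the latent vectors lie on a curved set. One may therefore ask how much freedom the latent components really need.

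We show that two degrees of freedom are enough. Our contributions are as follows.

**Identification Under Nonlinear Dependence.** We prove that the criterion of [8] works on curved latent supports and with continuous functions. The new condition constrains $M-D$ instead of $M$, and its threshold gains the term $d(r-d)$. When the full null space is used on an analytic support, it reduces to $d\ge2$ and $M\ge r+1$.

**Tightness.** We construct spurious solutions for all parameters beyond the threshold. For open supports, we also characterize exactly which deterministic mixing systems are identifiable.

**Exact Removal From Finite Samples.** For analytic learners that fit the data exactly, the guarantee holds once the sample size exceeds the number of parameters plus $M$.

**Notations.** We write $[n]=\{1,\dots,n\}$ and let $\boldsymbol a_m^\top$ be the $m$th *row* of $\boldsymbol A$. Smooth means $C^\infty$, and "almost every" refers to Lebesgue measure. The *order* of a nonzero power series is the lowest degree occurring in it.

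## 2 Background

### 2.1 Post-Nonlinear Mixture Model

The observations are
$$\boldsymbol x=\boldsymbol g(\boldsymbol A\boldsymbol s),\qquad \boldsymbol s\in\mathcal S\subseteq\mathbb R^K,\tag{1}$$
where $\boldsymbol A\in\mathbb R^{M\times K}$ and $\boldsymbol g$ applies an injective function $g_m$ to channel $m$. Throughout, $\mathcal S$ is a fixed connected smooth submanifold of $\mathbb R^K$ without boundary. This includes open domains and the open probability simplex, the examples considered in [8]. The learner does not know $\mathcal S$.

We regard $u_m(\boldsymbol s)=\boldsymbol a_m^\top\boldsymbol s$ as a function on $\mathcal S$, with range $I_m$. The goal is to find $f_m$ such that $h_m=f_m\circ g_m$ is affine and nonconstant on $I_m$.

### 2.2 Existing Guarantees and Related Tools

Theorem 1 of [8] is the closest result. It assumes a generic $\boldsymbol A$, twice differentiable $h_m$, a dense null space basis, and
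$$K<M\le \widetilde K(\widetilde K+1)/2,\tag{2}$$
where $\widetilde K\le\dim\mathcal S$ is the number of locally free components. For the simplex and a single equation, [7] proved the corresponding bound and its necessity. That work also noted that more channels can be handled by changing the criterion so that it acts on small groups of channels. Related criteria appear in nonmetric factor analysis [9] and additive principal components [10].

Identities of the form $\sum_m\phi_m(u_m)=0$ are called *abelian relations* in web geometry [11]. We borrow two ideas from that field: studying relations through truncated Taylor series [11, 12], and letting a symmetry act on the space of relations [13]. In our problem the manifold is arbitrary and only the entries of $\boldsymbol A$ are generic, so statements about generic webs do not apply.

Our threshold is the number in Castelnuovo's classical lower bound for independent quadratic forms on a variety. Our counterexamples use the varieties of minimal degree [14] that attain it. Automatic smoothness of the summands, as in Lemma 2, is well known for ridge functions on flat domains [15].

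## 3 Proposed Approach

For $1\le D<M$, consider the criterion
$$\begin{aligned}\text{find }\ &\boldsymbol Q\in\mathbb R^{M\times D},\quad \boldsymbol f=[f_1,\dots,f_M]^\top\\ \text{s.t. }\ &\boldsymbol Q^\top\boldsymbol f(\boldsymbol x)=\boldsymbol 0\quad\text{for all }\boldsymbol x\in\boldsymbol g(\boldsymbol A\mathcal S),\\ &\boldsymbol Q^\top\boldsymbol Q=\boldsymbol I,\quad f_m\text{ injective for all }m.\end{aligned}\tag{3}$$
By a *solution* we always mean one for which every $h_m$ is continuous. This is the criterion of [8] without the requirement that $\boldsymbol Q$ be *dense*, i.e., have no zero entry. We leave $D$ free because the latent dimension is often unknown.

### 3.1 Provable Nonlinearity Removal

The support enters our condition through three numbers.

**Definition 1 (Latent Dimensions).** Let $d=\dim\mathcal S$, and let $r$ be the dimension of the affine hull of $\mathcal S$. For $\boldsymbol p\in\mathcal S$, let $V_{\boldsymbol p}$ be the space of Taylor series, in a chart centered at $\boldsymbol p$, of the functions $\boldsymbol a^\top(\boldsymbol s-\boldsymbol p)$ with $\boldsymbol a\in\mathbb R^K$. Put $\rho(\boldsymbol p)=\dim V_{\boldsymbol p}$ and $\rho=\max_{\boldsymbol p}\rho(\boldsymbol p)$.

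Equivalently, $\rho(\boldsymbol p)$ is the dimension spanned by all derivatives of positive order of a parametrization at $\boldsymbol p$. We always have $d\le\rho\le r\le K$. **If $\mathcal S$ is real analytic, then $\rho=r$**, by the identity theorem. An open domain has $d=r=K$, the simplex has $d=r=K-1$, and a sphere has $d=K-1$ and $r=K$. Define
$$\kappa(d,\rho)=\frac{d(d+1)}2+d(\rho-d).$$
The following proposition is the main technical result.

**Proposition 1 (Rigidity).** *Let $d\ge2$ and $n\le\kappa(d,\rho)$. For almost every $(\boldsymbol a_1,\dots,\boldsymbol a_n)$, the following holds. If $\phi_m:I_m\to\mathbb R$ are continuous and $\sum_{m=1}^n\phi_m(u_m)=0$ on $\mathcal S$, then every $\phi_m$ is affine.*

The proof is in Appendices A–C and has three steps: 1) establish a rank condition on high-order Taylor coefficients by deforming $\mathcal S$ into a cylinder over a curve; 2) deduce that the functions are affine near one point; and 3) propagate this conclusion over $\mathcal S$. The proposition yields our main theorem.

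**Theorem 1 (Nonlinearity Identification and Removal).** *Under the model (1), let $d\ge2$, and let $\boldsymbol A$ be drawn from any absolutely continuous distribution. Suppose that*
$$M-D<\frac{d(d+1)}2+d(\rho-d).\tag{4}$$
*Then the following hold almost surely.*

*(a) In every solution of (3), $h_m(t)=\alpha_mt+\beta_m$ on $I_m$, with $\alpha_m\ne0$, whenever row $m$ of $\boldsymbol Q$ is nonzero. In particular, all $h_m$ are affine if $\boldsymbol Q$ is dense.*

*(b) In every solution, $\boldsymbol Q$ has at least $D+r$ nonzero rows.*

*(c) A solution exists if and only if $D\le M-r$. In that case there is one with a dense $\boldsymbol Q$.*

Since $\kappa(d,r)-r=(d-1)(r-d/2)>0$, condition (4) is automatic when $\rho=r$ and $D\ge M-r$. This gives the following.

**Corollary 1 (One Redundant Channel Suffices).** *Suppose that $\mathcal S$ is real analytic, or more generally that $\rho=r$. If $d\ge2$ and $M\ge r+1$, then almost surely the largest feasible $D$ is $M-r$, and every solution with this $D$ makes all $h_m$ affine. Hence $r$ is identified, and $\boldsymbol s$ is identified up to an invertible affine map.*

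Condition (2) implies (4), but the new range is much larger. The table compares the two results when $D=M-r$.

| Latent support | Allowed by (2) | Corollary 1 |
|---|---|---|
| Open domain in $\mathbb R^K$, $K\ge2$ | $K<M\le K(K+1)/2$ | all $M>K$ |
| Sphere in $\mathbb R^3$ | no $M$ | all $M>3$ |
| Analytic surface with $r=K\ge3$ | no $M$ | all $M>K$ |

The corollary also explains the simplex experiment in [8] with $(K,M,D)=(3,5,3)$, which succeeded outside (2). Theorem 1 further shows that the criterion with dense $\boldsymbol Q$ tolerates an overestimated latent dimension $M-D$, up to $\kappa(d,\rho)-1$.

For flat supports and smooth functions, Proposition 1 follows from the second-derivative argument of [7, 8]. The difficulty lies in the curved case. On an analytic surface, second derivatives give only three equations, which also contain the unknown first derivatives. Proposition 1 nevertheless controls $2r-1$ functions.

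**Proof of Theorem 1.** Let $L$ be the $r$-dimensional span of the differences of points of $\mathcal S$. Almost surely, Proposition 1 holds for every set of at most $\kappa(d,\rho)$ rows, and any set of at most $r$ rows restricts to independent functionals on $L$. Fix such an $\boldsymbol A$.

(a) Suppose that row $m$ of $\boldsymbol Q$ is nonzero. Extend it to $D$ independent rows, indexed by $T$. The column space of $\boldsymbol Q$ then contains a vector $\boldsymbol q$ with $q_m=1$ and $q_i=0$ for $i\in T\setminus\{m\}$. By (4), this vector has at most $M-D+1\le\kappa(d,\rho)$ nonzero entries. Applying Proposition 1 to
$$\sum_iq_ih_i(u_i)=0$$
shows that $h_m$ is affine. It is injective on the nondegenerate interval $I_m$, so $\alpha_m\neq0$.

(b) Let $T'$ index the nonzero rows of $\boldsymbol Q$. By (a), the vectors $(\alpha_mQ_{mk})_{m\in T'}$, $k\in[D]$, are independent linear relations among the functionals $\boldsymbol a_m^\top|_L$, $m\in T'$. Thus
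$$1\le D\le|T'|-\min(|T'|,r),$$
which gives $|T'|\ge D+r$.

(c) Necessity follows from (b). Conversely, let $D\le M-r$. Fix $\boldsymbol s_0\in\mathcal S$ and take $f_m=g_m^{-1}-u_m(\boldsymbol s_0)$. Any orthonormal $D$-frame in $(\boldsymbol AL)^\perp$, a space of dimension $M-r$, gives a solution. On $L$, each row is a combination of any $r$ others. So this space lies in no coordinate hyperplane, and a uniformly random frame in it is dense with probability one. ∎

### 3.2 Tightness of the Conditions

The threshold cannot be raised for any choice of the dimensions.

**Theorem 2 (Tightness).** *Let $2\le d\le r\le K$, $D\ge1$, and $M-D\ge\kappa(d,r)$. There is a bounded connected real-analytic $\mathcal S$ with dimensions $d$ and $r$ that has the following property. For almost every $\boldsymbol A$ with positive entries, (3) has a solution in which $\boldsymbol Q$ is dense and no $h_m$ is affine.*

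**Proof.** Put $k=r-d+1$ and
$$\mathcal S=\{(y_1,\dots,y_{d-2},\,t,\,tz,\dots,tz^k,\,0,\dots,0):\ y_i,t,z\in(1,2)\}.$$
This is an analytic graph over its first $d$ coordinates. Its $r$ nonzero coordinates are distinct nonconstant monomials, so its affine hull has dimension $r$. The number of distinct products of two of these coordinates is
$$\frac{(d-2)(d-1)}2+(d-2)(k+1)+(2k+1)=\kappa(d,r)=:\kappa.$$
Squares of linear forms span the same space as these products. Hence, for almost every $\boldsymbol A$, any $\kappa$ of the functions $u_m^2$ form a basis of that space.

The space $\{\boldsymbol q:\sum_mq_mu_m^2=0\}$ therefore has dimension $M-\kappa\ge D$ and lies in no coordinate hyperplane. Choose a dense orthonormal $D$-frame $\boldsymbol Q$ in it, and choose $f_m$ so that $h_m(\xi)=\xi|\xi|$. Since $u_m>0$ on $\mathcal S$, this is a solution. ∎

The assumption $d\ge2$ is also needed. On the curve $(t,t^2,\dots,t^r)$, $t\in(1,2)$, every $u_m$ is increasing when $\boldsymbol A$ is positive. Setting $h_m(u_m(t))=e^t$ and taking the columns of $\boldsymbol Q$ orthogonal to $\boldsymbol 1$ gives a nonaffine solution for every $D<M$.

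For open supports, genericity can be replaced by an exact test.

**Proposition 2 (Deterministic Mixing).** *Let $\mathcal S$ be open, let $\boldsymbol A$ have rank $K<M$ and no zero row, and let $D=M-K$. Then $h_j$ is affine in every solution of (3) if and only if $\boldsymbol a_j$ is a linear combination of rows that are not parallel to it.*

The proof is in Appendix D.

### 3.3 Finite-Sample Identifiability Analysis

Theorem 1 transfers to finite samples through the dimension count used by Sontag [16] and in the finite witness theorem of Amir et al. [17].

**Theorem 3 (Finite-Sample Identifiability).** *Let $\mathcal S$ be real analytic, and let $(\boldsymbol s,\boldsymbol\theta)\mapsto\boldsymbol f_{\boldsymbol\theta}(\boldsymbol g(\boldsymbol A\boldsymbol s))$ be real analytic on $\mathcal S\times\mathbb R^P$. Draw $N>P+M$ independent samples from a density on $\mathcal S$. Almost surely, every pair $(\boldsymbol\theta,\boldsymbol Q)$ satisfying $\boldsymbol Q^\top\boldsymbol f_{\boldsymbol\theta}(\boldsymbol x_\ell)=\boldsymbol 0$ for all $\ell\in[N]$ satisfies this equation on all of $\boldsymbol g(\boldsymbol A\mathcal S)$.*

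The proof is in Appendix E. Under the hypotheses of Theorem 1, its conclusions therefore apply to every exact fit with injective learners and orthonormal $\boldsymbol Q$. For example, take analytic $g_m$ and the width-$R$ networks of [8] with tanh activations. Then $N>M(2R+1)$ suffices. This complements the $O(N^{-1/4})$ sampling term in [8], whose analysis allows approximation error and does not assume analyticity.

## 4 Conclusion

We determined the dimensions for which the null space criterion is guaranteed to identify a generic PNL mixture on an analytic support. Two free latent components and one redundant channel suffice, and the threshold for any smaller number of equations is sharp.

Several limitations remain. First, for smooth nonanalytic supports with $\rho<r$, we do not know whether $r$ can replace $\rho$ in (4). Second, the threshold is sharp over supports of given dimensions, and a particular support may allow more. Third, the analysis concerns exact solutions in the noiseless model. It does not address the nonconvex optimization needed to find them.

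---

# Supplementary Material

## A A Rank Condition on Taylor Coefficients

Let $V$ be a finite-dimensional space of real formal power series without constant terms, and let $J\ge2$. Call $w_1,\dots,w_n\in V$ *$J$-free in $V$* if
$$v+\sum_{m=1}^n\sum_{j=2}^Jc_{mj}w_m^j\equiv0\quad\text{modulo terms of degree}>J,\qquad v\in V,\tag{5}$$
forces $v=0$ and all $c_{mj}=0$.

This says that a finite matrix has full column rank. The entries of that matrix are polynomials in the coefficients of the $w_m$ and of a basis of $V$. The property is therefore preserved by small perturbations of these coefficients. It is also preserved by changes of coordinates and by passing to a subfamily.

**Lemma 1.** *Let $d\ge2$, $\boldsymbol p\in\mathcal S$, and $n\le\kappa(d,\rho(\boldsymbol p))$. There is a $J$ such that, for almost every choice of rows, the series of $u_m-u_m(\boldsymbol p)$, $m\in[n]$, are $J$-free in $V_{\boldsymbol p}$.*

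Write $V=V_{\boldsymbol p}$ and $k=\rho(\boldsymbol p)-d+1$. We may assume that
$$n=\kappa(d,\rho(\boldsymbol p))=d(d-1)/2+dk.$$
The maximal minors are polynomials in the rows, so it suffices to find one $J$-free tuple in $V$. The next three subsections construct it.

### A.1 Choosing a Curve

We first prove a local analogue of the classical fact that general linear sections of a nondegenerate variety are nondegenerate.

Consider charts $(z,\boldsymbol y)=(z,y_1,\dots,y_{d-1})$ whose coordinates have the form $\boldsymbol a^\top(\boldsymbol s-\boldsymbol p)$. Choose one that maximizes the dimension of
$$\mathcal P=\{v(z,\boldsymbol0):v\in V\}\subset\mathbb R[[z]].$$
We claim that the kernel of the restriction $V\to\mathcal P$ is spanned by $y_1,\dots,y_{d-1}$.

Suppose not. After subtracting a combination of the $y_i$, we obtain a nonzero $v\in V$ that has no linear term and satisfies $v(z,\boldsymbol0)=0$. Choose $\boldsymbol b\in\mathbb R^{d-1}$ such that $v(z,\tau\boldsymbol b)$ is a nonzero series, and write
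$$v(z,\tau\boldsymbol b)=\tau^j\psi(z)+O(\tau^{j+1}),\qquad\psi\ne0,\quad j\ge1.$$
If $j=1$, then $\psi(0)=0$.

Choose $w\in V$ such that $w(z,\boldsymbol0)$ has the largest order $e\ge1$ among the nonzero elements of $\mathcal P$. The nonzero series $\psi(z)w(z,\boldsymbol0)^j$ has order greater than $e$, so it is not in $\mathcal P$.

Represent elements of $V$ by affine functions of $\boldsymbol s$. For small $\varepsilon$, the chart $(z,\boldsymbol y-\varepsilon w\boldsymbol b)$ is of the allowed form. Its $z$-axis is the curve $\boldsymbol y=\tau(z,\varepsilon)\boldsymbol b$, where $\tau=\varepsilon w(z,\tau\boldsymbol b)$. The implicit function theorem gives a smooth $\tau$ with
$$\tau(0,\varepsilon)=0,\qquad\tau(z,\varepsilon)=\varepsilon w(z,\boldsymbol0)+O(\varepsilon^2).$$
Thus the restriction of $\varepsilon^{-j}v$ to the new axis converges, coefficient by coefficient, to $\psi(z)w(z,\boldsymbol0)^j$.

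Take elements of $V$ whose restrictions to the old axis form a basis of $\mathcal P$. Their restrictions to the new axis converge to that basis. Together with the restriction of $v$, they are therefore independent for small $\varepsilon\ne0$. This contradicts maximality and proves the claim.

It follows that $\dim\mathcal P=k$. Since $z\in\mathcal P$, Gaussian elimination gives a basis $y_1,\dots,y_{d-1},v_1,\dots,v_k$ of $V$ with
$$v_i(z,\boldsymbol0)=z^{e_i}+\text{higher powers},\qquad1=e_1<\dots<e_k.\tag{6}$$

### A.2 Solving the Problem on a Cylinder

Let $W=\operatorname{span}\{y_1,\dots,y_{d-1},z^{e_1},\dots,z^{e_k}\}$. The span of the squares of elements of $W$ contains the monomials
$$y_iy_l\ \ (i\le l),\qquad y_iz^{e_l},\qquad z^{e_k+e_l}.$$
There are $d(d-1)/2+(d-1)k+k=n$ of them. They are distinct, and none lies in $W+\mathbb R$. Also $n\ge\dim W$. By choosing generic elements and rescaling them, we obtain $w_1,\dots,w_n\in W$ such that:

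1. the $w_m$ span $W$;
2. each $w_m$ has $y_1$-coefficient $1$, and their $z$-coefficients $\gamma_m$ are distinct;
3. the $w_m^2$ are linearly independent modulo $W+\mathbb R$.

For $j\ge n-1$, the polynomials $(y_1+\gamma_mz)^j$ are independent by the Vandermonde determinant. Therefore
$$j\ge n-1\ \text{ and }\ \sum_mc_mw_m^j\text{ has no term of degree }j\quad\Longrightarrow\quad\boldsymbol c=\boldsymbol0.\tag{7}$$

**Formal relations are affine.** Let $E$ be the space of tuples $(\phi_m)\in\mathbb C[[t]]^n$ with $\sum_m\phi_m(w_m)=0$. Applying (7) to the lowest degree present shows that a tuple in $E$ with no terms of degree below $n-1$ is zero. Hence $E$ is finite dimensional. Differentiating a relation in $y_1$ shows that $(\phi_m)\mapsto(\phi_m')$ maps $E$ to itself.

An eigenvector with eigenvalue $\lambda\ne0$ would have the form $\phi_m=c_m\exp(\lambda t)$. Setting $\boldsymbol y=\boldsymbol0$ would give
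$$\sum_mc_m\exp\big(\lambda w_m(z,\boldsymbol0)\big)=0.$$
By property 2, the exponents are polynomials with pairwise nonconstant differences. Such exponentials are independent even over $\mathbb C[z]$: divide by one of them, differentiate until its polynomial coefficient disappears, and use induction on their number. So no such eigenvector exists.

Differentiation is therefore nilpotent on $E$, and all tuples in $E$ consist of polynomials. If a tuple had maximal degree at least two, repeated differentiation would produce one of maximal degree exactly two. Its real or imaginary part would contradict property 3. Thus every tuple in $E$ is affine.

**A finite truncation suffices.** Let $E_J$ be the solution space of (5) for $W$ and these $w_m$. Dropping the coefficients $c_{m,J+1}$ defines a map $E_{J+1}\to E_J$. By (7), it is injective when $J\ge n$. The dimensions eventually stabilize, so these maps are bijective from some $J$ onward.

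For this $J$, every element of $E_J$ extends to a formal identity
$$v+\sum_m\phi_m(w_m)=0,\qquad\phi_m\in t^2\mathbb R[[t]].$$
By property 1, $v=\sum_mb_mw_m$ for some $b_m$. Then $(b_mt+\phi_m)$ lies in $E$ and is affine. Hence all $\phi_m$ vanish, and so does $v$. The $w_m$ are $J$-free in $W$.

### A.3 Returning to the Manifold

Fix an integer $\nu>e_k$, and let $V^\varepsilon=\{v(\varepsilon z,\varepsilon^\nu\boldsymbol y):v\in V\}$ for $\varepsilon\ne0$. This space has the basis
$$y_1,\dots,y_{d-1},\qquad\varepsilon^{-e_i}v_i(\varepsilon z,\varepsilon^\nu\boldsymbol y),\quad i\in[k].$$
By (6) and the choice of $\nu$, this basis converges coefficientwise to the monomial basis of $W$ as $\varepsilon\to0$.

Form $w_m^\varepsilon\in V^\varepsilon$ using the same coordinates in this basis that $w_m$ has in the monomial basis. For small $\varepsilon\neq0$, the $w_m^\varepsilon$ are $J$-free in $V^\varepsilon$. Undoing the change of coordinates gives a $J$-free tuple in $V$. This proves Lemma 1. ∎

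## B Local Nonlinearity Removal

**Lemma 2.** *Let $n\ge2$, and suppose that the differentials $\mathrm du_1,\dots,\mathrm du_n$ are pairwise independent at $\boldsymbol p\in\mathcal S$. If each $\phi_m$ is continuous near $u_m(\boldsymbol p)$ and $F=\sum_m\phi_m(u_m)$ is smooth near $\boldsymbol p$, then each $\phi_m$ is smooth near $u_m(\boldsymbol p)$.*

**Proof.** Fix $m$. The kernel of $\mathrm du_m(\boldsymbol p)$ contains a vector on which none of the other differentials vanishes. So there are local coordinates $(t,\eta,\dots)$ with $t=u_m$ and $\partial_\eta u_i\ne0$ for all $i\ne m$.

Freeze the remaining coordinates. Let $\chi$ be a smooth bump function of integral one, supported close to $\eta(\boldsymbol p)$. For $t$ near $u_m(\boldsymbol p)$,
$$\phi_m(t)=\int F(t,\eta)\chi(\eta)\,\mathrm d\eta-\sum_{i\ne m}\int\phi_i(u_i(t,\eta))\chi(\eta)\,\mathrm d\eta.$$
The substitution $\xi=u_i(t,\eta)$ turns the $i$th integral into $\int\phi_i(\xi)k_i(t,\xi)\,\mathrm d\xi$, where $k_i$ is smooth and compactly supported in $\xi$. Every term on the right is therefore smooth in $t$. ∎

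**Lemma 3.** *Let $d\ge2$, let $\boldsymbol p$ be a local maximum of $\rho(\cdot)$, and let $2\le n\le\kappa(d,\rho(\boldsymbol p))$. For almost every choice of rows, the following holds. If the $\phi_m$ are continuous and $\sum_m\phi_m(u_m)$ agrees near $\boldsymbol p$ with an affine function of $\boldsymbol s$, then each $\phi_m$ is affine near $u_m(\boldsymbol p)$.*

**Proof.** For almost every choice of rows, Lemma 1 applies and the differentials at $\boldsymbol p$ are pairwise independent. By Lemma 2, the $\phi_m$ are smooth near $u_m(\boldsymbol p)$.

Choose linear functions $\ell_i$ such that the series of $\ell_i-\ell_i(\boldsymbol p)$ form a basis of $V_{\boldsymbol p}$. For $\boldsymbol p'$ near $\boldsymbol p$, the degree-$J$ Taylor polynomials at $\boldsymbol p'$ of
$$\ell_i-\ell_i(\boldsymbol p'),\qquad(u_m-u_m(\boldsymbol p'))^j\quad(2\le j\le J)$$
remain independent, by continuity. Since $\rho(\boldsymbol p')\le\rho(\boldsymbol p)$, the first family gives a basis of $V_{\boldsymbol p'}$. So $J$-freeness holds at $\boldsymbol p'$.

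Expanding the assumed identity at $\boldsymbol p'$ gives an equation of the form (5), with $c_{mj}=\phi_m^{(j)}(u_m(\boldsymbol p'))/j!$. Hence $\phi_m''(u_m(\boldsymbol p'))=0$. As $\boldsymbol p'$ varies, $u_m(\boldsymbol p')$ covers a neighborhood of $u_m(\boldsymbol p)$. ∎

## C Proof of Proposition 1

By adding zero functions and using Fubini's theorem, we may assume that $n=\kappa(d,\rho)\ge3$.

### C.1 Generic Conditions on the Rows

Fix $\boldsymbol p_0$ with $\rho(\boldsymbol p_0)=\rho$. Since $\rho(\cdot)$ takes finitely many values, every nonempty open set contains a local maximum. Fix a countable dense set $\mathcal D$ of local maxima. For almost every choice of rows, the following hold.

- **(G1)** At $\boldsymbol p_0$, the differentials are pairwise independent, and the conclusion of Lemma 3 holds for the $n$ rows.
- **(G2)** At every point of $\mathcal D$, the conclusion of Lemma 3 holds for every pair of rows.
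- **(G3)** In each chart of a fixed countable atlas, the matrix formed by any one, two, or three of the differentials is, as a function of the point, transverse to every manifold of matrices of fixed rank.

For (G3) we use parametric transversality [18, Ch. 2]: if $\Phi(\boldsymbol A,\boldsymbol p)$ is a smooth submersion, then $\Phi(\boldsymbol A,\cdot)$ is transverse to a given submanifold for almost every $\boldsymbol A$. Our maps are submersions because $\boldsymbol a_m\mapsto\mathrm du_m(\boldsymbol p)$ is linear and onto.

Let $\mathcal S^\circ$ be the open set where no $\mathrm du_m$ vanishes and no three of them are proportional. The zero $1\times d$ matrix has codimension $d$, and the rank-one $3\times d$ matrices have codimension $2(d-1)$. By (G3), the complement of $\mathcal S^\circ$ is a finite union of submanifolds of codimension at least two. Paths can be perturbed to avoid these, so $\mathcal S^\circ$ is connected and dense.

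Also by (G3), the set $\Sigma_{ij}\subset\mathcal S^\circ$ where $\mathrm du_i$ and $\mathrm du_j$ are proportional is a relatively closed submanifold of codimension $d-1$. When $d=2$, the function $\det(\mathrm du_i,\mathrm du_j)$ has nonzero differential on $\Sigma_{ij}$.

### C.2 Reduction to Two Channels

Suppose that $\sum_m\phi_m(u_m)=0$ on $\mathcal S$. Let
$$Z=\{\boldsymbol p\in\mathcal S^\circ:\ \text{every }\phi_m\text{ is affine near }u_m(\boldsymbol p)\}.$$
This set is open, and it contains $\boldsymbol p_0$ by (G1). We show that $Z=\mathcal S^\circ$.

Otherwise, $Z$ has a boundary point in $\mathcal S^\circ$. In a chart there, take a sufficiently close point of $Z$ and the largest open ball $B\subset Z$ centered at it. Then $\partial B$ contains a point $\bar{\boldsymbol p}\in\mathcal S^\circ\setminus Z$.

Suppose that $\mathrm du_m(\bar{\boldsymbol p})$ does not vanish on the tangent space of $\partial B$. Then $u_m$ takes values both above and below $u_m(\bar{\boldsymbol p})$ on $\partial B$, and hence on $B$. It therefore takes the value $u_m(\bar{\boldsymbol p})$ on $B$, so $\phi_m$ is affine near that value.

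The remaining differentials are proportional to each other, so there are at most two of them. Choose $i\neq j$ covering their indices. On a neighborhood $U\subset\mathcal S^\circ$ of $\bar{\boldsymbol p}$, we then have
$$\phi_i(u_i)+\phi_j(u_j)=\Lambda(\boldsymbol s),\tag{8}$$
where $\Lambda$ is affine.

### C.3 Crossing the Boundary

By Lemma 2, the functions $\phi_i''(u_i)$ and $\phi_j''(u_j)$ exist and are continuous on $U\setminus\Sigma_{ij}$. By (G2), they vanish on a dense subset, and hence everywhere on $U\setminus\Sigma_{ij}$. On each component of this set, $\phi_i(u_i)$ is thus an affine function of $u_i$, and likewise for $j$. There are two cases.

**a) $d\ge3$ or $\bar{\boldsymbol p}\notin\Sigma_{ij}$.** Shrink $U$ so that $U\setminus\Sigma_{ij}$ is connected and dense in $U$. By continuity, the affine expressions hold throughout $U$.

**b) $d=2$ and $\bar{\boldsymbol p}\in\Sigma_{ij}$.** Shrink $U$ so that $\Sigma_{ij}$ divides it into two half-discs. Let $L_i^\pm$ and $L_j^\pm$ be the affine expressions on the two sides. By (8), each of the two smooth functions
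$$L_i^\pm(u_i)+L_j^\pm(u_j)-\Lambda$$
vanishes on one half-disc, so it has zero Taylor series at $\bar{\boldsymbol p}$. Their difference is $G=\delta_iu_i+\delta_ju_j+\text{const}$, where $\delta_i$ and $\delta_j$ are the differences of the slopes. Therefore
$$\det(\mathrm dG,\mathrm du_j)=\delta_i\det(\mathrm du_i,\mathrm du_j)$$
has zero Taylor series at $\bar{\boldsymbol p}$. The determinant on the right has nonzero differential there, so $\delta_i=0$. Similarly, $\delta_j=0$. Continuity at $\bar{\boldsymbol p}$ makes the intercepts agree as well. The affine expressions again hold throughout $U$.

Since $\mathrm du_i$ and $\mathrm du_j$ do not vanish, $u_i(U)$ and $u_j(U)$ are open. Both cases thus give $\bar{\boldsymbol p}\in Z$, a contradiction.

Hence $Z=\mathcal S^\circ$. Each $\phi_m$ is locally affine, and therefore affine, on the interval $u_m(\mathcal S^\circ)$. This interval is dense in $I_m$, and continuity completes the proof. ∎

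## D Proof of Proposition 2

Suppose that the rows not parallel to $\boldsymbol a_j$ span $\boldsymbol a_j$. They then span $\mathbb R^K$, so we can choose a basis among them, indexed by $T$. The functions $u_m$, $m\in T$, are coordinates on $\mathcal S$. By injectivity, the functions $h_m(u_m)$, $m\in T$, are linearly independent.

By (3), all $M$ functions $h_m(u_m)$ span a space of dimension at most $K$. Hence
$$h_j(u_j)=\sum_{m\in T}b_mh_m(u_m)$$
for some $b_m$. The rows involved are pairwise independent, so Lemma 2 makes every term smooth. Write $u_j=\sum_{m\in T}\gamma_mu_m$. At least two coefficients, say $\gamma_i$ and $\gamma_l$, are nonzero. The mixed derivative in $u_i$ and $u_l$ gives $\gamma_i\gamma_lh_j''(u_j)=0$. So $h_j$ is affine on $I_j$.

Conversely, suppose that those rows do not span $\boldsymbol a_j$. Choose $\boldsymbol\xi$ orthogonal to all of them with $\boldsymbol a_j^\top\boldsymbol\xi=1$. For each row of the form $\boldsymbol a_m=\mu_m\boldsymbol a_j$, set $h_m(t)=t+t^3/\mu_m^2$. For the other rows, set $h_m(t)=t$. These functions are continuous and invertible, and
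$$\boldsymbol h(\boldsymbol A\boldsymbol s)=\boldsymbol A\big(\boldsymbol s+u_j(\boldsymbol s)^3\boldsymbol\xi\big).$$
An orthonormal basis of the null space of $\boldsymbol A^\top$ thus gives a solution in which $h_j$ is not affine. ∎

## E Proof of Theorem 3

For $\boldsymbol\omega=(\boldsymbol\theta,\boldsymbol q)\in\mathbb R^{P+M}$, put $F(\boldsymbol s,\boldsymbol\omega)=\boldsymbol q^\top\boldsymbol f_{\boldsymbol\theta}(\boldsymbol g(\boldsymbol A\boldsymbol s))$. Call a sample *bad* if, for some $\boldsymbol\omega$, the function $F(\cdot,\boldsymbol\omega)$ vanishes at all sample points but is not identically zero.

Fix a countable analytic atlas. Since $\mathcal S$ is connected, such a function vanishes to finite order at each $\boldsymbol s_\ell$. There are therefore multi-indices $\boldsymbol i_\ell$ with
$$\partial_{\boldsymbol s}^{\boldsymbol i_\ell}F(\boldsymbol s_\ell,\boldsymbol\omega)=0,\qquad\nabla_{\boldsymbol s}\partial_{\boldsymbol s}^{\boldsymbol i_\ell}F(\boldsymbol s_\ell,\boldsymbol\omega)\ne\boldsymbol0,\qquad\ell\in[N].$$
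The $N$ equations have independent differentials, because each involves a different sample point. For fixed charts and multi-indices, these conditions define a submanifold of $\mathcal S^N\times\mathbb R^{P+M}$ of dimension
$$Nd+P+M-N<Nd.$$
Its projection to $\mathcal S^N$ has measure zero. Countably many such projections cover all bad samples, so the sample is almost surely not bad. Applying this to each column of $\boldsymbol Q$ proves the theorem. ∎
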